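# THE PRICE OF CALIBRATION ON A FINITE RUBRIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a learner receives at most $m$ comparisons per round and $B$ numerical audits in $T$ rounds. An unknown comparison link can then force regret of order $T/\sqrt{B+1}$, whatever the fixed cap $m$. The existing proof for large caps uses continuously distributed scores. We determine how far this lower bound extends when scores come from a known finite rubric with $n\ge2$ positive gaps.

Fix the number of actions and a compact family of strictly increasing symmetric links. If the family has nonempty interior, the minimax regret is $\Theta(T/\sqrt{B+1})$ for every $m\le4n-3$. For $m\ge4n-2$, every such compact family has rate $\sqrt T$ or $\sqrt T+T/(B+1)$. The second case occurs exactly when two links assign different gap ratios to the same two win probabilities. These rates are tight up to constants for $m\ge4n$, and up to a factor $\log T$ at the two remaining caps. At $m=4n-3$, the dichotomy between square-root and linear regret without audits fails: every exponent in $(1/2,3/4)$ occurs, up to a logarithm, for some arc of links. Constants depend on the rubric, family, cap, and number of actions.

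## 1 INTRODUCTION

A judge's comparisons reveal the size of a score gap only through a link between gaps and win probabilities. *The Price of Calibration in Learning from Comparisons* (Anonymous, 2027) shows that uncertainty about this link is expensive. Without audits, regret is linear unless one polynomial inverts all candidate links up to a uniformly positive scale. For two explicit families with uncertainty radius $r$, the minimax regret with $B$ audits is

$$\Theta\Big(\sqrt T+T\min\{r,(B+1)^{-1/2}\}\Big).\tag{1.1}$$

For fixed $r>0$, square-root regret then requires auditing a constant fraction of the rounds.

That paper proves (1.1) for three labels with a population that has two positive gaps. For larger caps it uses a continuous population. Human raters, however, usually score on a short scale. How many labels can a population on a given rubric defeat?

For a rubric with $n\ge2$ positive gaps and compact families of strictly increasing links, the answer is exactly $4n-3$. Up to that cap, the lower bound in (1.1) holds in a small box around every link. From $4n-2$ labels on, each such family has minimax regret

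$$\sqrt T\qquad\text{or}\qquad\sqrt T+\frac{T}{B+1},$$

up to constants for $m\ge4n$ and up to $\log T$ otherwise. On a five-point scale, for example, thirteen labels per round can leave the learner with the audit-only rate. Fourteen labels and $\sqrt T$ audits give regret $O(\sqrt T\log T)$.

The threshold comes before the mean score gap becomes identifiable. With $4n-2$ labels, two nearby links can still produce identical comparisons and different means. We show that those means must have the same sign, and that a learner can exploit this against an adaptive environment.

One label below the threshold, a different phenomenon appears. Two links can nearly hide a reversal of the best action without hiding it exactly. This gives a continuum of regret exponents without audits, which cannot occur for unrestricted scores.

## 2 PROBLEM SETUP

**Actions and numerical regret.** We use the protocol of Anonymous (2027), with scores restricted to a known finite set $\mathcal S\subset[-1,1]$. In round $t$ the learner publishes a distribution $q_t$ on $K\ge2$ actions. The environment chooses $u_t\in\mathcal S^K$, knowing $q_t$ and the past. Then $I_t,J_t$ are drawn independently from $q_t$. The regret is

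$$R_T=\max_i\sum_{t=1}^Tu_t(i)-\frac12\sum_{t=1}^T\big[u_t(I_t)+u_t(J_t)\big].$$

**Levels and links.** Let $0<x_1<\dots<x_n$ be the positive half-differences of scores in $\mathcal S$, and assume $n\ge2$. An equally spaced rubric has $n=|\mathcal S|-1$. Put $x_0=0$ and $x_{-k}=-x_k$. The *level* $k_t(i,j)$ of a pair is defined by $[u_t(i)-u_t(j)]/2=x_{k_t(i,j)}$.

A strictly increasing symmetric link with win probabilities in $(0,1)$ is described on the rubric by a vector in

$$\mathcal V=\{v\in\mathbb R^n:0<v_1<\dots<v_n<1\}.$$

We set $v_0=0$ and $v_{-k}=-v_k$. A label of a pair at level $k$ is a sign with mean $v_k$. The true link is fixed, unknown, and belongs to a known nonempty compact family $\mathcal F\subset\mathcal V$. By compactness, all spacings $v_k-v_{k-1}$ are at least some $\Delta>0$.

**Comparisons and audits.** Each round provides at most $m$ conditionally independent labels $W_1,\dots,W_m$ of $(I_t,J_t)$. After seeing them, the learner may audit the round and observe both selected scores. At most $B\le T$ rounds are audited on any path. Write $V_T(\mathcal F,m,B)$ for the minimax value of $\mathbb ER_T$.

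Constants $c,C$, and those in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$, may depend on the rubric, family, $K$, and $m$. They do not depend on $T$, $B$, or the radius $r$ below.

## 3 LABEL–AUDIT TRADE-OFF

### 3.1 When comparisons calibrate themselves

The family $\mathcal F$ has a *conflict* if there are $v,w\in\mathcal F$ and positive levels $k,l,k',l'$ with

$$v_k=w_{k'},\qquad v_l=w_{l'},\qquad x_k/x_l\ne x_{k'}/x_{l'}.\tag{3.1}$$

**Theorem 3.1 (Classification from $4n-2$ labels on).** *Let $\mathcal F\subset\mathcal V$ be compact and $m\ge4n-2$. Put*

$$\mathcal R=\begin{cases}\sqrt T&\text{if $\mathcal F$ has no conflict},\\ \sqrt T+T/(B+1)&\text{if $\mathcal F$ has a conflict}.\end{cases}$$

*For all $T\ge2$ and $0\le B\le T$,*

$$c\,\mathcal R\le V_T(\mathcal F,m,B)\le C\,\mathcal R\log T.$$

*If $m\ge4n$, then $V_T(\mathcal F,m,B)=\Theta(\mathcal R)$.*

Three kinds of family have no conflict.

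- **Any family with $n=2$.** Monotonicity forces two distinct shared values to have the same levels under both links.
- **Any sufficiently small box.** Values at different levels cannot coincide.
- **A known shape with unknown temperature.** Let $v_k=\psi(bx_k)$, with $\psi$ continuous and strictly increasing and $b$ in a compact subset of $(0,\infty)$. If $w$ has parameter $b'$, then $v_k=w_{k'}$ forces $x_{k'}/x_k=b/b'$.

Thus $4n$ labels give square-root regret without audits for a logistic judge whose temperature lies in a known compact positive range. With unrestricted scores, every fixed cap gives linear regret without audits, even at a known temperature (Anonymous, 2027, Appendix J.7).

### 3.2 Audit cost below the threshold

For $v^0\in\mathcal V$, let $\mathcal F_r=\{v:\|v-v^0\|_\infty\le r\}$.

**Theorem 3.2 (The full price persists through $4n-3$ labels).** *For every $v^0\in\mathcal V$ there is $r_0>0$ such that, for $m\le4n-3$, $0\le r\le r_0$, and $0\le B\le T$,*

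$$V_T(\mathcal F_r,m,B)\ge c\Big(\sqrt T+T\min\{r,(B+1)^{-1/2}\}\Big).$$

*This is tight up to constants when $2n-1\le m\le4n-3$. Moreover, every compact $\mathcal F\subset\mathcal V$ with nonempty interior has $V_T(\mathcal F,m,B)=\Theta(T/\sqrt{B+1})$ for all $m\le4n-3$.*

**Theorem 3.3 (Intermediate rates without audits).** *Let $m=4n-3$. For every $\beta\in(1/2,3/4)$ there is a compact arc $\mathcal F\subset\mathcal V$ such that, for all $T\ge2$,*

$$c\,T^\beta\le V_T(\mathcal F,m,0)\le C\,T^\beta\log T.$$

All lower bounds use independent, identically distributed utility vectors and allow audits to be chosen after the labels are seen. All upper bounds hold against the adaptive environment of Section 2.

**Interpreting the rates.** Take an equally spaced five-point scale, so $n=4$. Let $\mathcal F$ contain all links with spacings at least $0.1$ and $v_4\le0.5$. This family has nonempty interior. The links $(0.1,0.2,0.3,0.4)$ and $(0.1,0.3,0.4,0.5)$ conflict at the values $0.1$ and $0.3$. The theorems give the following rates.

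| Labels per round | Minimax regret |
|---|---|
| $m\le13$ | $\Theta(T/\sqrt{B+1})$ |
| $m=14,15$ | $\sqrt T+T/(B+1)$, within a factor $O(\log T)$ |
| $m\ge16$ | $\Theta(\sqrt T+T/(B+1))$ |

## 4 LOWER BOUNDS: INDISTINGUISHABLE POPULATIONS

### 4.1 From two populations to regret

For each level $k$, fix an ordered pair of scores with half-gap $x_k$. A *world* consists of a link $v$ and a distribution $\mu$ on $\{-n,\dots,n\}$. Each round draws a level from $\mu$. Action 1 receives the first score of the corresponding pair, and all other actions receive the second. The world's *mean* is $\sum_k\mu_kx_k$, and its $j$th *moment* is $\sum_k\mu_kv_k^j$.

We show the learner all $m$ labels and let every audit reveal the drawn level. This can only help the learner. Let TV be the total variation distance between the observed histories in two worlds. The next lemma adapts the two-point argument of Anonymous (2027, Proposition I.1).

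**Lemma 4.1.** *Suppose the means of $(v,\mu)$ and $(w,\mu')$ have opposite signs and magnitude at least $a$.*

*(i) Every learner has expected regret at least $aT(1-\mathrm{TV})$ in one of the worlds.*

*(ii) Suppose also that all masses are at least $c$, that $\|v-w\|+\|\mu-\mu'\|=O(\delta)$, and that the first $m$ moments differ by at most $\zeta$. Then $\mathrm{TV}^2=O(T\zeta^2+B\delta^2)$.*

*Proof.* Let $z_t$ be the fraction of the two proposals equal to action 1. It is independent of the current level. If the first world has positive mean, the expected regrets are at least $2a\sum_t\mathbb E(1-z_t)$ and $2a\sum_t\mathbb E'z_t$. Their sum is at least $2aT(1-\mathrm{TV})$.

For (ii), the probability of a label string is an affine function of the first $m$ moments, and is bounded below. Bounding KL by chi-squared divergence, a round's labels contribute $O(\zeta^2)$. Given the proposals and labels, the two conditional laws of the level have masses bounded below and differing by $O(\delta)$. An audit therefore contributes $O(\delta^2)$. Both bounds include pairs that do not compare action 1 with another action, whose labels are fair. The learner's decision rules are the same in both worlds, so the chain rule and Pinsker's inequality finish the proof. ∎

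If $\mu$ is uniform on $\{\pm n\}$, every learner's expected regret is $x_n$ times the expected absolute value of a sum of $T$ fair signs. This proves the lower bound $c\sqrt T$ for every family.

### 4.2 Matching $4n-3$ moments with opposite best actions

For two links define

$$\Pi(y)=\prod_{l=1}^n(y-v_l^2)(y-w_l^2).$$

When the $2n$ roots are distinct, the leading coefficient in Lagrange's interpolation formula gives

$$\sum_{k=1}^n\frac{f(v_k^2)}{\Pi'(v_k^2)}+\sum_{k=1}^n\frac{f(w_k^2)}{\Pi'(w_k^2)}=0\qquad(\deg f\le2n-2).\tag{4.1}$$

**The links.** Let $v=v^0$ and $y_k=v_k^2$. Put

$$G_k^0(y)=\frac1{\sqrt y\,\prod_{l\ne k}(y-y_l)^2},\qquad \Psi(s)=-\frac{x_1G_1^0(y_1)}s+\sum_{k\ge2}x_kG_k^0(y_k).$$

The function $\Psi$ is increasing on $(0,\infty)$ and has a unique zero $s_0$. For $s\in[s_0/2,2s_0]$ and small $\delta>0$, define $w$ by

$$w_k^2=y_k+\delta h_k,\qquad h=(-s,1,\dots,1).$$

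The first level moves down and all the others move up. Estimates below are uniform in $s$.

**The populations.** Let $y_*=(y_1+y_2)/2$ and $G_k(y)=\big[\sqrt y\prod_{l\ne k}(y-v_l^2)(y-w_l^2)\big]^{-1}$. Set

$$d_k=\frac{G_k(v_k^2)}{h_k},\quad d_k'=\frac{G_k(w_k^2)}{h_k},\quad a_k=\frac{d_k(v_k^2-y_*)}{v_k},\quad a_k'=\frac{d'_k(w_k^2-y_*)}{w_k}.$$

We have $d_kv_k=-\delta/\Pi'(v_k^2)$ and $d_k'w_k=\delta/\Pi'(w_k^2)$. So (4.1) becomes

$$\sum_kd_kv_kf(v_k^2)=\sum_kd_k'w_kf(w_k^2)\qquad(\deg f\le2n-2).\tag{4.2}$$

Both $d_k$ and $v_k^2-y_*$ are negative for $k=1$ and positive otherwise. Hence $a_k\asymp1$, and likewise $a'_k\asymp1$. For a small constant $\kappa>0$, define

$$\mu_{\pm k}=\tfrac12\kappa(a_k\pm\kappa d_k),\qquad\mu_0=1-\kappa\sum_{k=1}^na_k,\tag{4.3}$$

and define $\mu'$ in the same way from $a',d'$. All masses are bounded below, and $\|\mu-\mu'\|=O(\delta)$.

In (4.2), the choices $f(y)=y^j$ with $0\le j\le2n-2$ match the odd moments through order $4n-3$. The choices $f(y)=(y-y_*)y^{j-1}$ with $1\le j\le2n-2$ match the even moments through order $4n-4$.

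**The means.** The two means are $\kappa^2\sum_kx_kd_k$ and $\kappa^2\sum_kx_kd_k'$. Taylor's theorem gives

$$\sum_kx_k(d_k'-d_k)=\Gamma\delta+O(\delta^2),\qquad\Gamma=\sum_kx_k\,(G_k^0)'(y_k).\tag{4.4}$$

**Lemma 4.2.** *For every rubric and every $v\in\mathcal V$, $\Gamma\ne0$.*

*Proof.* Let $Q$ be the Hermite interpolant of degree at most $4n-1$ with $Q(\pm v_k)=\pm x_k$ and $Q'(\pm v_k)=0$. By uniqueness it is odd, so $Q(\xi)=\xi f(\xi^2)$ with $\deg f\le2n-1$. The coefficient of $y^{2n-1}$ in $f$ is the sum of the residues of $f(y)/\prod_l(y-y_l)^2$. That sum is

$$\sum_k\frac{d}{dy}\Big[Q(\sqrt y)\,G_k^0(y)\Big]_{y=y_k}=\Gamma.$$

It remains to show that $Q$ has degree exactly $4n-1$.

The values of $Q$ increase along the $2n$ nodes $\pm v_k$. So $Q'$ is positive at some point in each of the $2n-1$ intervals between consecutive nodes. Between two successive such points, $Q'$ vanishes at a node, and therefore has at least two zeros counted with multiplicity. It also vanishes at $\pm v_n$. Thus the nonzero polynomial $Q'$ has at least $2(2n-2)+2=4n-2$ zeros. ∎

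*Proof of the lower bounds in Theorem 3.2.* We have $\sum_kx_k(d_k+d_k')=2\Psi(s)+O(\delta)$. For small $\delta$, the intermediate value theorem gives an $s\in[s_0/2,2s_0]$ at which this sum is zero. By (4.4) and Lemma 4.2, the means are then opposite and of order $\delta$.

Take $\delta=c\min\{r,(B+1)^{-1/2}\}$ with $c$ small. Then $w\in\mathcal F_r$, and Lemma 4.1 with $\zeta=0$ gives regret of order $T\delta$. Combine this with the square-root bound, which also covers $r=0$. A family with nonempty interior contains a box of fixed positive radius. ∎

**One more label.** Taking instead $h=(1,\dots,1)$, $a_k=d_k/v_k$, and $a_k'=d_k'/w_k$ matches $4n-2$ moments. By (4.4), the means still differ, but now both are positive. Lemma 5.2 shows that this agreement of signs is forced.

### 4.3 A conflict hidden in rare rounds

*Proof of the lower bound in Theorem 3.1.* Suppose (3.1) holds. As in Anonymous (2027, Lemma J.1), choose $b\in(0,1)$ so that $bx_k-(1-b)x_l$ and $bx_{k'}-(1-b)x_{l'}$ have strictly opposite signs. Let $p=2^{-m-2}/(B+1)$. The first world puts masses $pb$, $p(1-b)$, $1-p$ on levels $k,-l,0$. The second puts the same masses on $k',-l',0$.

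Couple the worlds so that they share the sign means, labels, and learner randomness. Their histories agree until an audit finds a nonzero level. At level zero, every label string has probability $2^{-m}$. Given the history, proposals, and labels, the level is therefore nonzero with probability at most $2^mp/(1-p)\le2^{m+1}p$. Hence $\mathrm{TV}\le2^{m+1}pB\le1/2$. Lemma 4.1(i) gives regret at least $cT/(B+1)$. ∎

## 5 ALGORITHMS AND UPPER BOUNDS

### 5.1 What a good moment fit implies

Let $\varphi(\xi)=(\xi,\xi^2,\dots,\xi^m)$. Identify a polynomial $P$ of degree at most $m$ and zero constant term with its coefficient vector, so that $\langle P,\varphi(\xi)\rangle=P(\xi)$. The moment vectors available under a link $w$ lie in

$$\mathcal L_w=\operatorname{span}\{\varphi(\pm w_k):1\le k\le n\}.$$

In this subsection $v\in\mathcal F$ is the true link and $w\in\mathcal F$ is a candidate. For arbitrary nonnegative masses $b_{-n},\dots,b_n$, put

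$$S=\sum_{k=-n}^nb_k\varphi(v_k),\qquad N=\operatorname{dist}(S,\mathcal L_w),$$

using Euclidean distance. For $1\le k\le n$, put

$$A_k=b_k+b_{-k},\quad D_k=b_k-b_{-k},\quad e_k=\min_{1\le l\le n}|v_k-w_l|,\quad\theta_k=\Pi'(v_k^2).$$

The spacing bound gives $|\theta_k|\asymp e_k$, uniformly in $v,w$.

**Lemma 5.1.** *For all positive levels $k,l$:*

*(a) if $m\ge4n-3$, then $|D_kv_k\theta_k-D_lv_l\theta_l|\le CN$;*

*(b) if $m\ge4n-2$, then $|A_kv_k^2\theta_k-A_lv_l^2\theta_l|\le CN$;*

*(c) if $m\ge4n$, then $A_ke_k\le CN$.*

*Proof.* A polynomial of degree at most $m$ that vanishes at $0$ and every $\pm w_l$ is orthogonal to $\mathcal L_w$. If its coefficients are bounded, then $|\langle P,S\rangle|\le CN$. For (a) and (b), with $k\ne l$, apply this to

$$P(\xi)=\frac{(v_k^2-v_l^2)\,\xi^j\,\Pi(\xi^2)}{(\xi^2-v_k^2)(\xi^2-v_l^2)},\qquad j=1,2.$$

It has degree $4n-4+j$. It equals $v_k^j\theta_k$ at $v_k$, equals $-v_l^j\theta_l$ at $v_l$, and vanishes at the other positive levels of $v$. For (c), use $\xi^2\Pi(\xi^2)/(\xi^2-v_k^2)$. ∎

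**Interpolants.** Let $Q_w$ be the odd polynomial of degree at most $2n-1$ with $Q_w(w_k)=x_k$. Let $Q_w^\flat$ be the odd polynomial of degree at most $4n-1$ that has the same values and zero derivative at every $w_k$. By compactness, their coefficient vectors have $\ell_1$ norm at most some $H\ge1$.

**Misread levels.** Fix $0<\varepsilon\le\Delta/4$. A *scale* is a ratio of two positive half-gaps. We say that $w$ *misreads* level $k$ at scale $\lambda_0$ if some $l$ has $|v_k-w_l|\le\varepsilon$ and $x_l\ne\lambda_0x_k$. If $k$ is not misread, then

$$|Q_w(v_k)-\lambda_0x_k|\le Ce_k,\qquad|Q_w^\flat(v_k)-\lambda_0x_k|\le Ce_k^2.\tag{5.1}$$

This follows by Taylor expansion when $e_k\le\varepsilon$, and by boundedness otherwise. The analysis chooses the scale as follows.

- **No conflict.** Shrink $\varepsilon$ so that, for all $v,w\in\mathcal F$, the pairs with $|v_k-w_l|\le2\varepsilon$ share one ratio $x_l/x_k$. This is possible because a convergent sequence of counterexamples would give a conflict. Call the ratio $\lambda(v,w)$, or set $\lambda(v,w)=1$ if there is no such pair. At this scale, no link within sup-distance $\varepsilon$ of $w$ misreads any level.
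- **Conflict.** Use scale 1. A misread level then has $|v_k-w_k|\ge3\varepsilon$, which audits can detect.

The next lemma is the reason that $4n-2$ labels suffice.

**Lemma 5.2 (Recovery up to a positive factor).** *Let $m\ge4n-2$, and let $\mathcal M$ be the set of levels misread by $w$ at scale $\lambda_0$. There is $\lambda\in[c,C]$, depending only on $v,w,\lambda_0$, such that for all nonnegative masses,*

$$\Big|\langle Q_w,S\rangle-\lambda\sum_kD_kx_k\Big|\le C\Big(N+\sum_{k\in\mathcal M}A_k\Big).$$

*Proof.* We have $\langle Q_w,S\rangle=\sum_kD_kQ_w(v_k)$ and $|D_k|\le A_k$. There are three cases.

*Some level $l$ is misread.* Lemma 5.1(b) gives $A_ke_k\le C(N+A_l)$ for every $k$. By (5.1), $\lambda=\lambda_0$ works.

*No level is misread, and the $\theta_k$ do not share a strict sign.* Each $k$ has an $l$ with $\theta_k\theta_l\le0$. Since $A_k,A_l\ge0$, Lemma 5.1(b) gives $A_ke_k\le CN$. Again $\lambda=\lambda_0$ works.

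*No level is misread, and the $\theta_k$ share a strict sign.* Put

$$e=\min_ke_k,\qquad\omega_k=\frac1{v_k\theta_k},\qquad\lambda=\frac{\sum_k\omega_kQ_w(v_k)}{\sum_k\omega_kx_k}.$$

Lemma 5.1(a) gives $D_k=(D_1v_1\theta_1)\omega_k+O(N/e_k)$. In $\sum_kD_k[Q_w(v_k)-\lambda x_k]$, the component along $\omega$ cancels by the choice of $\lambda$. Using (5.1),

$$|\lambda-\lambda_0|\le\frac C{|\sum_k\omega_kx_k|},\qquad\Big|\langle Q_w,S\rangle-\lambda\sum_kD_kx_k\Big|\le CN\Big(1+\frac{|\lambda-\lambda_0|}e\Big).\tag{5.2}$$

The common sign gives $|\sum_k\omega_kx_k|\asymp1/e$, so the error is at most $CN$.

It remains to show that $\lambda\asymp1$. The $2n$ roots of $\Pi$ are distinct in this case. Applying (4.1) to $f(y)=Q_w(\sqrt y)/\sqrt y$ gives

$$\sum_k\omega_kQ_w(v_k)=-\sum_l\frac{x_l}{w_l\,\Pi'(w_l^2)}.$$

The sign of $\Pi'$ alternates along the roots, so each sign occurs $n$ times. The roots $v_k^2$ use all occurrences of one sign. Every $-\Pi'(w_l^2)$ therefore has the sign of the $\theta_k$. Also $|\Pi'(w_l^2)|\asymp\min_k|w_l-v_k|$, and the smallest of these distances is $e$. The numerator and denominator of $\lambda$ thus have the same sign and magnitude of order $1/e$. ∎

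The derivation of (5.2) uses only $m\ge4n-3$, the first bound in (5.1), $e>0$, and $\sum_k\omega_kx_k\ne0$. Appendix B uses it in that form.

### 5.2 The learner

The learner runs exponential weights on an interpolant of a working link, and tests that link against its observations. Its parameters satisfy $T^{-1/2}\le\eta\le\gamma/2$ and $\gamma\le1/(2K)$.

If $\mathcal F$ has no conflict, set $\rho=0$. Otherwise we may assume $1\le B\le\sqrt T$: the case $B=0$ follows from $R_T\le2T$, and a larger budget can be reduced. Set $\rho=B/(2KT)$.

**Algorithm 1.** In each round $t$:

1. Choose a working link $w_t$ and polynomial $P_t$ by one of the rules below. If a new epoch begins, reset $\pi_t$ to uniform.
2. Publish $q_t(i)=(1-K\gamma)\pi_t(i)+\gamma$.
3. Obtain $m$ labels and put $\widehat Y_t^i=\dfrac{\mathbf 1\{I_t=i\}}{q_t(i)}\,(W_1,\ W_1W_2,\ \dots,\ W_1\cdots W_m)$.
4. Audit with probability $\rho/q_t(I_t)$, independently of the labels. If this would exceed the budget, stop auditing and play arbitrarily thereafter.
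5. Put $\widehat g_t(i)=\langle P_t,\widehat Y_t^i\rangle+\gamma/q_t(i)$ and $\pi_{t+1}(i)\propto\pi_t(i)\exp\big(\gamma\widehat g_t(i)/(2H)\big)$.

**Tests.** For an interval $E$ of rounds and a tolerance $z\ge1$, define

$$\widehat S_E^i=\sum_{t\in E}\widehat Y_t^i,\qquad\Sigma_E^i=\sum_{t\in E}\frac1{q_t(i)},\qquad U_E^i(z)=\sqrt m\Big(\frac z\eta+\eta\Sigma_E^i\Big).$$

A link $w$ *passes $E$* if $\operatorname{dist}(\widehat S_E^i,\mathcal L_w)\le U_E^i(z)$ for all $i$.

Let $B_k$ count the audits so far at level $\pm k$. Let $\bar v_k$ be the average of their first labels, each multiplied by the sign of the level. A link $w$ *passes the audits* if $B_k(|\bar v_k-w_k|-\varepsilon)\le z/\varepsilon$ whenever $B_k>0$. The passing links form a compact set, and choices from it are made lexicographically.

**Refitting rule, for $m\ge4n$.** Cover $\mathcal F$ by finitely many compact subsets, called cells, of sup-diameter at most $\varepsilon$. Start in the first cell with $z=1$. Before round $t$, choose $w_t$ in the current cell passing $[1,t-1]$ and the audits. While there is no such link, move to the next cell. After the last cell, return to the first and increase $z$ by one. Any move starts a new epoch. Use $P_t=Q^\flat_{w_t}$.

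**Restarting rule, for smaller caps.** Fix $z=\log(2mKT^2+2nT)$. At the start of an epoch, choose $w\in\mathcal F$ passing every completed epoch and the audits, or any $w\in\mathcal F$ if none does. Use $Q_w$ throughout the epoch. End the current epoch $E$ after the first round in which either

- $\operatorname{dist}(\widehat S_E^i,\mathcal L_w)>2m\,U_E^i(z)$ for some $i$, or
- some $B_k$ first exceeds $2z/\varepsilon^2$.

Under refitting, the bias is quadratic in the link error and is summable. Under restarting, each epoch optimizes a fixed positive multiple of the utility, and there are $O(\log T)$ epochs with high probability. Appendix A completes Theorems 3.1 and 3.2. Appendix B proves Theorem 3.3.

## 6 RELATED WORK AND CONCLUSION

The protocol, the product statistics, and the rate (1.1) are due to Anonymous (2027). That paper's four-point population corresponds to $n=2$ and $m=3$. Aiyer & Shao (2026) show that $\Theta(\log(1/\epsilon))$ repeated comparisons per context are necessary and sufficient to rank by mean utility at gap $\epsilon$. They use a known logistic link and real-valued bounded utilities. On a finite rubric, our cap does not grow with the accuracy, and the link is unknown.

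Mixtures of $k$ binomials are identifiable from $2k-1$ trials (Teicher, 1963), and interpolation is a standard tool for comparing moments (Wu & Yang, 2020). Here that count gives $4n+1$ labels to identify the law of the sign mean. It does not assign levels to the atoms of that law or locate the threshold for decisions. Castelli & Cover (1995) use labeled examples to name the components of an identified mixture and obtain exponentially small excess error. Our cost is $T/(B+1)$ because the environment can make the ambiguous components rare. Lattimore (2022) constructs partial-monitoring games with every exponent in $(1/2,1)$. Theorem 3.3 finds intermediate exponents within the comparison protocol itself.

The algorithm borrows three ideas. The bonus $\gamma/q_t(i)$ comes from Exp3.P (Auer et al., 2002). The flat interpolant is an instance of Neyman orthogonality (Chernozhukov et al., 2018). The count of epochs uses the determinant argument for barycentric spanners (Awerbuch & Kleinberg, 2008).

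For compact families of strictly increasing links, the $T/\sqrt{B+1}$ lower bound extends to exactly $4n-3$ labels on a rubric with $n\ge2$ positive gaps. No single finite rubric supports it at every cap. We do not know whether the logarithm is needed at $m=4n-2$ or $4n-1$. Our constants also deteriorate as $n$ grows or $\Delta$ shrinks, so the results do not cover rubrics that grow with the horizon.

## A REGRET GUARANTEES

The parameter choices below satisfy the constraints of Section 5.2 once $T$ exceeds a constant. Smaller horizons follow from $R_T\le2T$.

### A.1 Exponential weights with changing scales

Let $\mathbb E_t$ condition on the past and on $u_t$. Define

$$Y_t^i=\mathbb E_t\widehat Y_t^i=\sum_jq_t(j)\varphi(v_{k_t(i,j)}),\qquad g_t(i)=\sum_jq_t(j)x_{k_t(i,j)}.$$

Since $2g_t(i)=u_t(i)-\langle q_t,u_t\rangle$, we have $\mathbb ER_T=2\,\mathbb E\max_i\sum_tg_t(i)$.

The vector $S_E^i=\sum_{t\in E}Y_t^i$ lies in $\mathcal L_v$ and has the form considered in Section 5.1. Its masses satisfy

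$$\sum_kD_kx_k=\sum_{t\in E}g_t(i),\qquad A_k=\sum_{t\in E}a_t^i(k),\qquad a_t^i(k):=\sum_jq_t(j)\mathbf 1\{|k_t(i,j)|=k\}.$$

Suppose martingale differences $X_t$ satisfy $|X_t|\le2/q_t(i)$ and $\mathbb E_tX_t^2\le1/q_t(i)$. For $0<\nu\le\gamma/2$ we have $|\nu X_t|\le1$, so $\mathbb E_te^{\nu X_t}\le e^{\nu^2/q_t(i)}$. For a fixed starting round $t_0$, Ville's inequality gives

$$\mathbb P\Big(\exists t:\ \sum_{s=t_0}^tX_s>\frac z\nu+\nu\Sigma^i_{[t_0,t]}\Big)\le e^{-z}.\tag{A.1}$$

Apply this to each signed coordinate of $\widehat Y_t^i-Y_t^i$. With probability at least $1-2mKe^{-z}$,

$$\|\widehat S_E^i-S_E^i\|\le U_E^i(z)\quad\text{for all $i$ and all intervals $E$ starting at $t_0$}.\tag{A.2}$$

In particular, $v$ passes these intervals.

**Lemma A.1.** *Suppose the epoch starts and the odd polynomials $P_t$ are predictable, with $\|P_t\|_1\le H$. Let $\lambda_t\in[c,C]$ be predictable and constant within epochs. If $n_{\rm ep}$ is the number of epochs, then*

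$$\mathbb E\max_i\sum_t\frac1{\lambda_t}\Big(\langle P_t,Y_t^i\rangle+\frac\gamma{2q_t(i)}\Big)\le C\Big(\gamma T+\frac{\mathbb En_{\rm ep}}\gamma\Big).$$

*Proof.* The exponent in the update has magnitude at most one. The usual potential argument with $e^x\le1+x+x^2$ gives, for each epoch $E$ and action $i$,

$$\sum_{t\in E}\widehat g_t(i)\le\frac{2H\log K}\gamma+\sum_{t\in E}\ell_t,\qquad\ell_t=\langle\pi_t,\widehat g_t\rangle+\frac\gamma{2H}\langle\pi_t,\widehat g_t^{\,2}\rangle.$$

Oddness gives $\sum_iq_t(i)\langle P_t,Y_t^i\rangle=0$. Also $\pi_t\le2q_t$ and $\|\pi_t-q_t\|_1\le2K\gamma$. Hence

$$\mathbb E_t\langle\pi_t,\widehat g_t\rangle\le2K(H+1)\gamma,\qquad\mathbb E_t\langle\pi_t,\widehat g_t^{\,2}\rangle\le4KH^2+4,$$

and so $\mathbb E_t\ell_t\le C\gamma$. Dividing each epoch's inequality by its scale and summing gives

$$\mathbb E\max_i\sum_t\widehat g_t(i)/\lambda_t\le C(\gamma T+\mathbb En_{\rm ep}/\gamma).$$

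Now apply (A.1) to a small constant multiple of $\langle P_t,Y_t^i-\widehat Y_t^i\rangle/\lambda_t$, with $\nu$ a small constant multiple of $\gamma$. A union bound over $i$ and integration of the tail give

$$\mathbb E\max_i\sum_t\frac1{\lambda_t}\Big(\langle P_t,Y_t^i-\widehat Y_t^i\rangle-\frac\gamma{2q_t(i)}\Big)\le\frac C\gamma.$$

Add the last two inequalities. ∎

*Proof of the upper bounds in Theorem 3.2.* If $m\ge2n-1$, use one epoch, no audits, $P_t=Q_{v^0}$, and $\gamma=T^{-1/2}$. The bias is $O(r)$ per round, so Lemma A.1 gives $O(\sqrt T+Tr)$.

For $1\le B\le T$ and any predictable utilities in $[-1,1]^K$, the audit-only learner of Anonymous (2027, equation (5.2)) has expected regret at most

$$8\sqrt{\frac{KT(T+1)\log K}{B+1}}+2\,\frac{T-B}{B+1}.$$

Together with $R_T\le2T$, this gives $O(T/\sqrt{B+1})$ for all $m$ and $B$. Run the learner with the smaller bound. ∎

### A.2 Audits

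We analyze Algorithm 1 without its budget cutoff. When $\rho>0$, each round is audited with conditional probability $K\rho$, so the audit count is binomial with mean $B/2$. By Chebyshev's inequality it exceeds $B$ with probability at most $2/B$. Restoring the cutoff therefore costs $O(T/B)$.

Audit decisions ignore the current labels. Hoeffding's lemma and Ville's inequality show that $v$ passes the audits at all times with probability at least $1-2ne^{-z}$. If $v$ and $w$ both pass, then

$$|v_k-w_k|\ge3\varepsilon\quad\Longrightarrow\quad B_k\le2z/\varepsilon^2.\tag{A.3}$$

For a family with a conflict, let $\mathcal M_t$ be the levels misread by $w_t$ at scale 1. Otherwise let $\mathcal M_t=\emptyset$. Put

$$M=\sum_t\sum_{k\in\mathcal M_t}\sum_ia_t^i(k).$$

Round $t$ audits level $\pm k$ with conditional probability $\rho\sum_ia_t^i(k)$. Since $\mathcal M_t$ is predictable,

$$\rho\,\mathbb EM=\mathbb E[\text{number of audits at currently misread levels}].\tag{A.4}$$

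### A.3 Proof of the upper bound in Theorem 3.1 for $m\ge4n$

Use the refitting rule with $\eta=T^{-1/2}$. Let $Z$ be the least positive integer tolerance at which (A.2) holds with $t_0=1$ and $v$ always passes the audits. Its tail is exponential, so $\mathbb EZ\le C$.

At tolerance $Z$, the rule never leaves a cell containing $v$. Hence $z\le Z$ throughout, and $n_{\rm ep}\le CZ$. Both $v$ and $w_t$ pass the current tests at tolerance $Z$. In the conflict case, (A.3) bounds the count in (A.4) by $n(2Z/\varepsilon^2+1)$, so $\mathbb EM\le CT/B$.

Fix $i$ and write $U=U^i_{[1,T]}(Z)\ge1$. The triangle inequality gives $\operatorname{dist}(S^i_{[1,t-1]},\mathcal L_{w_t})\le2U$. Let $e_{k,t}$ denote $e_k$ for the pair $v,w_t$, and let $A_{k,t}=\sum_{s\le t}a_s^i(k)$. Lemma 5.1(c) gives $A_{k,t-1}e_{k,t}\le CU$. Since $e_{k,t}$ and $a_t^i(k)$ are at most one, it follows that $e_{k,t}\le CU/(U+A_{k,t})$. Therefore

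$$\sum_ta_t^i(k)\,e_{k,t}^2\le C\int_0^\infty\frac{U^2}{(U+A)^2}\,dA=CU.$$

With a conflict, take $\lambda_t=1$. Without one, take $\lambda_t=\lambda(v,w)$ for a fixed representative $w$ of the current cell. The second bound in (5.1) gives, on every path and for every $i$,

$$\sum_tg_t(i)\le\sum_t\frac{\langle P_t,Y_t^i\rangle}{\lambda_t}+C_1\Big(\frac Z\eta+\eta\Sigma^i_{[1,T]}+M\Big),$$

where $C_1$ does not depend on $\gamma$. Choose $\gamma=C_2\eta$, with $C_2\ge2$ large enough that $\gamma/(2\lambda_t)\ge C_1\eta$. The bonus in Lemma A.1 then absorbs the term $\eta\Sigma^i_{[1,T]}$. We obtain $\mathbb ER_T\le C(\sqrt T+\mathbb EM)$, and $M=0$ when there is no conflict. ∎

### A.4 Proof of the upper bound in Theorem 3.1 for $m\ge4n-2$

Use the restarting rule with $\eta=\log T/\sqrt T$. With probability at least $1-1/T$, (A.2) holds for every starting round and $v$ always passes the audits. Call this the good event. On it, a passing link always exists.

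**Counting epochs.** At most $n$ epochs end because of an audit count. Consider the $j$th epoch $E$ that ends by failing the moment test, at some action $i$, and put $\sigma_j=\widehat S_E^i/U_E^i(z)$. Then $\|\sigma_j\|\le1/\eta$.

The link $w$ of that epoch passed all earlier epochs. So there is a unit vector $f\perp\mathcal L_w$ with

$$\langle f,\sigma_j\rangle>2m,\qquad|\langle f,\sigma_{j'}\rangle|\le1\quad(j'<j).$$

Among the coordinate vectors and $\sigma_1,\dots,\sigma_{j-1}$, choose a basis of $\mathbb R^m$ with largest absolute determinant. Each basis vector has inner product at most one in magnitude with $f$. Some coefficient of $\sigma_j$ in this basis therefore exceeds 2 in magnitude. Exchanging the corresponding vector for $\sigma_j$ at least doubles the absolute determinant.

The largest absolute determinant starts at one and is at most $\eta^{-m}$. Thus $n_{\rm ep}\le C\log T$ on the good event. Since $n_{\rm ep}\le T$ always, also $\mathbb En_{\rm ep}\le C\log T$.

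**Summing the errors.** The stopping test had not fired before an epoch's last round, and that round changes $S_E^i$ by at most $\sqrt m$. On the good event, $\operatorname{dist}(S_E^i,\mathcal L_{w_E})\le(2m+2)U_E^i(z)$, where $w_E$ is the epoch's link. Hence

$$\sum_E\operatorname{dist}(S_E^i,\mathcal L_{w_E})\le C\Big(\frac{\log^2T}\eta+\eta\Sigma^i_{[1,T]}\Big).\tag{A.5}$$

The argument so far also applies when $m=4n-3$.

In the conflict case, (A.3) shows that on the good event a misread level has $B_k\le2z/\varepsilon^2$ when its epoch starts. The epoch ends when this count is exceeded. So (A.4) gives $\mathbb EM\le C(T/B)\log T$.

Apply Lemma 5.2 to each epoch, with $\lambda_0=1$ if there is a conflict and $\lambda_0=\lambda(v,w_E)$ otherwise. The resulting factor depends only on $v$ and $w_E$. It is therefore predictable and the same for all actions. On the good event,

$$\sum_tg_t(i)\le\sum_t\frac{\langle P_t,Y_t^i\rangle}{\lambda_t}+C_1\Big(\frac{\log^2T}\eta+\eta\Sigma^i_{[1,T]}+M\Big).$$

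Off that event the inequality holds after adding $CT$, which costs $O(1)$ in expectation. Choose $\gamma=C_2\eta$ as before. Lemma A.1 gives $\mathbb ER_T\le C(\sqrt T\log T+\mathbb EM)$. ∎

## B INTERMEDIATE RATES: PROOF OF THEOREM 3.3

Write $\beta=1-1/(2+2\alpha)$ with $\alpha\in(0,1)$, and put $\delta_T=T^{-1/(2+2\alpha)}$. Then

$$T\delta_T=\sqrt T\,\delta_T^{-\alpha}=T^\beta.$$

Fix any $v^0\in\mathcal V$, and take $y_k$, $s_0$, and $\Psi$ from Section 4.2. For a small $\tau_0>0$, let $\mathcal F=\{v(\tau):0\le\tau\le\tau_0\}$, where

$$v_1(\tau)^2=y_1-s_0\tau+\tau^{1+\alpha},\qquad v_k(\tau)^2=y_k+\tau\quad(k\ge2).$$

This arc starts in the direction that hides a reversal of the best action and then bends away from it.

**Lower bound.** The links $v(0)$ and $v(\delta)$ are those of Section 4.2 with $s=s_0-\delta^\alpha$. Hence $\sum_kx_k(d_k+d_k')=O(\delta^\alpha)$. Add a common number of size $O(\delta^\alpha)$ to $d_1$ and $d_1'$ so that this sum becomes zero. Leave $a,a'$ unchanged and define the populations by (4.3).

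By (4.4), the means are opposite and of order $\delta$. The even moments through order $4n-4$ still agree. The odd moments through order $4n-3$ differ by $O(\delta^{1+\alpha})$, because $|v_1(0)-v_1(\delta)|=O(\delta)$. Lemma 4.1 with $B=0$ and $\delta=c\,\delta_T$ gives regret at least $cT^\beta$.

**Upper bound.** Let $v=v(\tau)$ and $w=v(\tau')$. Put $\delta=|\tau-\tau'|$ and $\bar\tau=\max\{\tau,\tau'\}$, and suppose $\delta>0$. Then

$$(w_k^2-v_k^2)_{k=1}^n=\pm\delta\,(-s,1,\dots,1),\qquad\bar\tau^\alpha\le s_0-s\le(1+\alpha)\bar\tau^\alpha,$$

where the inequalities follow from convexity of $\tau^{1+\alpha}$. For small $\tau_0$ we have $e_k=|v_k-w_k|\asymp\delta$, so the first bound in (5.1) holds with $\lambda_0=1$. Evaluating $\omega_k=1/(v_k\Pi'(v_k^2))$ and using $\alpha<1$ gives

$$\delta\,\Big|\sum_k\omega_kx_k\Big|=|\Psi(s)|+O(\bar\tau)\asymp\bar\tau^\alpha\ge\delta^\alpha.$$

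By (5.2), there is a factor $\lambda$ with $|\lambda-1|\le C\delta^{1-\alpha}\le1/2$ whose error is at most $CN\delta^{-\alpha}$. Alternatively, $\lambda=1$ has error at most $C\delta\sum_kA_k$, including when $\delta=0$. Use the first choice when $\delta\ge\delta_T$ and the second otherwise. In both cases $\lambda$ depends only on $v,w,T$, and

$$\Big|\langle Q_w,S\rangle-\lambda\sum_kD_kx_k\Big|\le C\Big(\delta_T^{-\alpha}N+\delta_T\sum_kA_k\Big).$$

Run the restarting rule without audits, with $\eta=\log T/\sqrt T$ and $\gamma=C_2\delta_T^{-\alpha}\eta$. Summing the last bound over epochs and using (A.5) gives, on the good event,

$$\sum_tg_t(i)\le\sum_t\frac{\langle P_t,Y_t^i\rangle}{\lambda_t}+C_1\delta_T^{-\alpha}\Big(\frac{\log^2T}\eta+\eta\Sigma^i_{[1,T]}\Big)+C_1T\delta_T.$$

The complementary event costs $O(1)$ as before. For large $C_2$, Lemma A.1 absorbs the term containing $\Sigma^i_{[1,T]}$. Therefore

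$$\mathbb ER_T\le C\big(\delta_T^{-\alpha}\sqrt T\log T+T\delta_T\big)=O(T^\beta\log T).\qquad∎$$
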